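\documentclass[twocolumn]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\tr}{^\top}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\nullsp}{null}
\DeclareMathOperator{\dist}{dist}

\title{A Simpler Proof of the Galerkin Error Bound\\
for Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A large variational inequality can be solved approximately by
  projecting in turn onto the feasible set and onto the span of a
  small basis.  Gordon~\cite{gordon} introduced this Galerkin method
  and showed that its error is at most $1/(1-\gamma)$ times the
  representation error of the basis, where $\gamma$ is the contraction
  factor.  The simplest earlier argument we know, due to Tsitsiklis
  and Van Roy, is already brief: it splits the error at the projection
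  of the true solution, and then compares two projections.  We show
  that both steps can be replaced by a single use of the definition of
  a normal vector.  The resulting proof is one chain of three
  inequalities.  It uses fewer facts about the approximation, and it
  gives the optimal constant $1/\sqrt{1-\gamma^2}$ even when the span
  is replaced by an arbitrary closed convex set.
\end{abstract}

\section{Background}

\subsection{Definitions}

We work in $\R^n$ with the Euclidean norm; the arguments are the same
in any real Hilbert space.  A vector $r$ is \emph{normal} to a set $A$
at $p\in A$, written $r\in N_A(p)$, if
\[
r\tr(v-p)\leq 0\qquad\forall v\in A
\]
When $A$ is a subspace, this says that $r$ is orthogonal to $A$.

\begin{definition}[Variational inequality]
  Let $C$ be nonempty, closed and convex, and let $F$ be an operator
  whose domain contains $C$.  A solution of VI$(F,C)$ is a point
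  $x\in C$ with $-F(x)\in N_C(x)$.
\end{definition}

Complementarity problems are the case in which $C$ is a
cone~\cite{facchinei-pang}, so they need no separate treatment.

\subsection{Projections}

Let $A$ be nonempty, closed and convex.  The projection
theorem~\cite{facchinei-pang} states that every $w$ has a unique
nearest point $\Pi_A(w)$ in $A$, and that for $p\in A$,
\begin{align}
  \label{eq:proj}
  p=\Pi_A(w)\quad\Longleftrightarrow\quad w-p\in N_A(p)
\end{align}
We write $\dist(w,A)=\|w-\Pi_A(w)\|$, and recall a standard
consequence of~(\ref{eq:proj}).

\begin{lemma}
  \label{lem:nonexp}
  The map $\Pi_A$ is $1$-Lipschitz.
\end{lemma}
\begin{proof}
  Let $p=\Pi_A(w)$ and $p'=\Pi_A(w')$.  Adding
  $(w-p)\tr(p'-p)\leq 0$ to $(w'-p')\tr(p-p')\leq 0$ gives
  $\|p-p'\|^2\leq(w-w')\tr(p-p')$.  Now apply Cauchy--Schwarz.
\end{proof}

\subsection{Contraction}

Fix a step size $\alpha>0$ and put $G=I-\alpha F$.  Our only
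hypothesis on $F$, in force throughout, is the one made
in~\cite{gordon}:
\[
G\text{ is $\gamma$-Lipschitz for some }\gamma\in[0,1)
\]
For instance, let $F$ be $L$-Lipschitz and $\beta$-strongly monotone,
meaning $(x-y)\tr(F(x)-F(y))\geq\beta\|x-y\|^2$, with $0<\beta\leq L$.
Expanding $\|G(x)-G(y)\|^2$ shows that $\alpha=\beta/L^2$ and
$\gamma^2=1-\beta^2/L^2$ will do.

\section{Projection methods}

By~(\ref{eq:proj}), a point $x$ solves VI$(F,C)$ exactly when
$x=\Pi_C(G(x))$.  To approximate such a point, choose a nonempty
closed convex \emph{trial set} $S$ and iterate
\begin{align}
  \label{eq:iter}
  x^{(t)}=\Pi_C(z^{(t)})\qquad z^{(t+1)}=\Pi_S(G(x^{(t)}))
\end{align}
With $S=\R^n$ this is the classical projection method.  With
$S=\spn(\Phi)$ for a basis matrix $\Phi$, it is Gordon's method; in
that case we write $\Pi_\Phi$ for $\Pi_S$.  The sets $S$ and $C$ are
allowed to be disjoint.

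Convergence has the usual proof, as in~\cite[Lemma~4.1]{gordon}.  We
include it so that the two solutions we compare are well defined.

\begin{lemma}
  \label{lem:exist}
  The iteration~(\ref{eq:iter}) has exactly one fixed point
  $(\bar x,\bar z)$.  Each step multiplies $\|x^{(t)}-\bar x\|$ and
  $\|z^{(t)}-\bar z\|$ by at most $\gamma$.
\end{lemma}
\begin{proof}
  The update for $z$ is $\Pi_S\circ G\circ\Pi_C$, and the update for
  $x$ is $\Pi_C\circ\Pi_S\circ G$.  Both are $\gamma$-Lipschitz by
  Lemma~\ref{lem:nonexp}.  Banach's theorem (a contraction of a
  nonempty complete metric space has a unique fixed point) gives the
  first a unique fixed point $\bar z$.  The second then fixes
  $\bar x=\Pi_C(\bar z)$, and both rates follow.
\end{proof}

Let $(x^*,z^*)$ denote the fixed point for the trial set $\R^n$, so
that $x^*$ is the solution of VI$(F,C)$.  The true and approximate
solutions satisfy
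\begin{align}
  \label{eq:true}
  x^*&=\Pi_C(z^*) & z^*&=G(x^*)\\
  \label{eq:approx}
  \bar x&=\Pi_C(\bar z) & \bar z&=\Pi_S(G(\bar x))
\end{align}
Since $G$ is $\gamma$-Lipschitz and $\Pi_C$ is $1$-Lipschitz,
\begin{align}
  \label{eq:contract}
  \|G(\bar x)-z^*\|\leq\gamma\|\bar x-x^*\|\leq\gamma\|\bar z-z^*\|
\end{align}

\section{Error bound---I}
\label{sec:old}

Gordon's main result~\cite[Lemma~4.2]{gordon} is that, for
$S=\spn(\Phi)$,
\begin{align}
  \label{eq:gordon}
  \max\{\|\bar x-x^*\|,\|\bar z-z^*\|\}
  \leq\frac{\|z^*-\Pi_\Phi z^*\|}{1-\gamma}
\end{align}
His proof starts the iteration at $z^*$, bounds the lengths of its
steps by a geometric series, and passes to the limit.

A shorter route comes from the work of Tsitsiklis and Van Roy on
temporal difference learning~\cite{tvr97}.  Adapted to our setting, it
takes $p=\Pi_\Phi z^*$ and makes two estimates:
\begin{align}
  \label{eq:split}
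  \|\bar z-z^*\|&\leq\|\bar z-p\|+\|p-z^*\|\\
  \label{eq:compare}
  \|\bar z-p\|&\leq\|G(\bar x)-z^*\|
\end{align}
The first is the triangle inequality, and the second holds because
$\Pi_\Phi$ is $1$-Lipschitz.  Together with~(\ref{eq:contract}) they
give~(\ref{eq:gordon}).  An appeal to the fundamental contraction
inequality of Palais~\cite{palais} amounts to the same computation.

Using Pythagoras' theorem in place of~(\ref{eq:split}) improves the
constant to $1/\sqrt{1-\gamma^2}$.  This refinement is also due to
Tsitsiklis and Van Roy~\cite{tvr99}.  For linear equations, Yu and
Bertsekas~\cite{yu-bertsekas} and Mou, Pananjady and
Wainwright~\cite{mpw} give finer constants that depend on the
instance.

Both short proofs pass through~(\ref{eq:compare}), which requires that
\emph{both} $\bar z$ and $p$ be projections: it is false if $p$ is an
arbitrary point of the span.

The finite element literature offers a different idea, which is to
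test the approximate problem against an arbitrary point of the trial
set.  It goes back to C\'ea~\cite{cea} and, for variational
inequalities, to Falk~\cite{falk}; see
also~\cite[Theorem~1]{kirby-shapero}.  Here the relevant operator is
$I-G\circ\Pi_C$, the normal map of Robinson~\cite{robinson}.  It is
$(1+\gamma)$-Lipschitz and $(1-\gamma)$-strongly monotone, so C\'ea's
lemma gives the constant $(1+\gamma)/(1-\gamma)$.  That is too large
to recover~(\ref{eq:gordon}).

\section{Error bound---II}

We keep C\'ea's arbitrary test point, but measure something else: how
much a point gains, in squared distance to $z^*$, when we translate it
by the residual $G(\bar x)-\bar z$.  The point $\bar z$ gains at least
a fixed fraction of its squared error.  Every other point of $S$ gains
at least as much, and no point can gain more than its whole squared
error.

\begin{lemma}[Main error bound]
  \label{lem:main}
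  For every nonempty closed convex trial set $S$,
  \[
  \|\bar x-x^*\|\leq\|\bar z-z^*\|
  \leq\frac{\dist(z^*,S)}{\sqrt{1-\gamma^2}}
  \]
\end{lemma}
\begin{proof}
  The left inequality holds because $\Pi_C$ is $1$-Lipschitz.  For the
  right, let $r=G(\bar x)-\bar z$ and
  \begin{align*}
    h(v)&=\|v-z^*\|^2-\|v+r-z^*\|^2\\
    &=\text{constant}-2r\tr v
  \end{align*}
  For every $v\in S$,
  \begin{align}
    \label{eq:chain}
    (1-\gamma^2)\|\bar z-z^*\|^2\leq h(\bar z)\leq h(v)\leq\|v-z^*\|^2
  \end{align}
  The first step is~(\ref{eq:contract}), since $\bar z+r=G(\bar x)$.
  The second says that $r\in N_S(\bar z)$, which
  is~(\ref{eq:approx}).  The third drops a square.
\end{proof}

Since $\sqrt{1-\gamma^2}\geq 1-\gamma$, the choice $S=\spn(\Phi)$
proves~(\ref{eq:gordon}) in full.  For this choice $r$ is orthogonal
to $S$, so $h$ is simply constant on $S$.

To compare with the short proofs of Section~\ref{sec:old}, set
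aside~(\ref{eq:contract}), which they also use.  What remains there is
a splitting of the error and a Lipschitz estimate, resting on the
optimality conditions of two projections onto $S$.  What remains here
is one of those two conditions, tested at one point, and the fact that
a square is nonnegative.  We never project $z^*$ onto $S$, and we
never estimate the distance from $\bar z$ to another point of $S$.
The remaining condition cannot be dropped, since without it $\bar z$
could be anywhere in $S$.  The saving is in steps and ingredients
rather than in printed length, as the earlier proofs also take only a
few lines.

Using less about $S$ is also what makes the result more general.  For
a subspace, the constant in Lemma~\ref{lem:main} is that
of~\cite{tvr99}.  For a convex set, however, the Pythagorean identity
used there becomes
$\|\bar z-z^*\|^2\geq\|\bar z-p\|^2+\|p-z^*\|^2$ with $p=\Pi_S(z^*)$,
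which points the wrong way.  The chain~(\ref{eq:chain}) treats the two
cases alike.

The same residual gives Gordon's approximate optimality
condition~\cite[Lemma~4.3]{gordon}, just as in his argument.  For
$S=\spn(\Phi)$ we have $r\in\nullsp(\Phi\tr)$, and
\[
-F(\bar x)-r/\alpha=(\bar z-\bar x)/\alpha\in N_C(\bar x)
\]

For strongly monotone $F$ and $\alpha=\beta/L^2$, the constant in
Lemma~\ref{lem:main} is $L/\beta$, while the constant
in~(\ref{eq:gordon}) is $(1+\gamma)L^2/\beta^2$.  No further
improvement is possible in terms of $\gamma$ alone:

\begin{lemma}
  For each $\gamma\in[0,1)$ there is a linear complementarity problem
  in $\R^2$, with a one-dimensional basis, for which both inequalities
  of Lemma~\ref{lem:main} are equalities and the error is nonzero.
\end{lemma}
\begin{proof}
  Let $C$ be the nonnegative quadrant, $\Phi=(1,0)\tr$, and
  $u=(\gamma,\sqrt{1-\gamma^2})\tr$.  Take $\alpha=1$ and $F=I-G$,
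  where
  \[
  G(x)=u+\gamma\,(u\tr x-1)\,\Phi
  \]
  As $\|u\|=1$, the map $G$ is $\gamma$-Lipschitz and fixes $u\in C$.
  Hence $x^*=z^*=u$.  Also $G(0)=(0,\sqrt{1-\gamma^2})\tr$ is
  orthogonal to $\Phi$, so $\bar x=\bar z=0$.  Both errors equal $1$,
  and $\dist(z^*,S)=\sqrt{1-\gamma^2}$.
\end{proof}

\section{Feasible trial sets}

If $S\subseteq C$, then $\bar x=\bar z=\Pi_S(G(\bar x))$.  With
$S=C\cap\spn(\Phi)$, assumed nonempty, this is the earlier Galerkin
approximation of Bertsekas~\cite{bertsekas}.  So~(\ref{eq:chain})
covers his method too.  In this case feasibility lets us subtract a
term, which gives an estimate of the type proved by Falk~\cite{falk}.

\begin{lemma}
  \label{lem:feasible}
  If $S\subseteq C$, then
  \[
  \|\bar x-x^*\|^2\leq
  \frac{\dist(z^*,S)^2-\dist(z^*,C)^2}{1-\gamma^2}
  \]
\end{lemma}
\begin{proof}
  Since $\bar z=\bar x$, we have
  \begin{align*}
    h(\bar z)&=\|\bar x-z^*\|^2-\|G(\bar x)-z^*\|^2\\
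    &\geq\|\bar x-z^*\|^2-\gamma^2\|\bar x-x^*\|^2\\
    &\geq\|x^*-z^*\|^2+(1-\gamma^2)\|\bar x-x^*\|^2
  \end{align*}
  The second line uses~(\ref{eq:contract}).  The third expands the
  square around $x^*$ and uses $z^*-x^*\in N_C(x^*)$.  Finally,
  $\|x^*-z^*\|=\dist(z^*,C)$, and $h(\bar z)\leq\dist(z^*,S)^2$
  by~(\ref{eq:chain}).
\end{proof}

Lemma~\ref{lem:feasible} can replace the bound
$\|\bar x-x^*\|\leq\dist(x^*,S)/(1-\gamma)$ stated for Bertsekas's
method in~\cite[Lemma~3.2]{gordon}, which does not hold in general.
For a counterexample, let $C$ be the nonnegative quadrant,
$\Phi=(1,1)\tr$, $F(x)=x-(1,-1)\tr$ and $\alpha=1$.  Then $G$ is
constant, so we may take $\gamma=0$, and
\[
z^*=(1,-1)\tr\qquad x^*=(1,0)\tr\qquad\bar x=0
\]
The error is $1$, although $\dist(x^*,S)=1/\sqrt2$.
Lemma~\ref{lem:feasible} holds with equality in this example.

The step that fails in the proof of that bound is the identity
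$\Pi_S=\Pi_S\circ\Pi_C$.  Gordon's proof of~(\ref{eq:gordon}) does not
use this identity, so his main result is unaffected.

\end{document}
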